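\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ON}{\mathrm{ON}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Truthful Repeated Allocation Is Sequential Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a lender who allocates a scarce resource to $n$ clients in each of $T$ rounds. Values change over time, and each client sees only her own allocations. Repeating a truthful auction need not make truthful reporting dominant, because clients can reward and punish one another across rounds. Diana, Kearns, Neel and Roth showed that joint differential privacy restores approximate dominance in markets whose size grows with $T$. We determine what is possible in a fixed market over a long horizon. We first show that if no client can gain more than $o(T)$ by misreporting, then under every prior with a positive density, the average allocation rule approaches a mixture of rules that offer menus to the clients one after another. The mechanism may use money, randomness and unlimited hidden memory, and types may be multidimensional and correlated. The converse holds for divisible goods and for identical shares with unit demand. We then deduce that the optimal long-run welfare for identical shares and independent clients is exactly that of the best \emph{online} algorithm. For a repeated single-item auction, the optimal approximation ratio is the prophet constant $0.745\ldots$ with i.i.d.\ values, and the secretary constant $1/e$ without a prior. Finally, for one item and independent values, we show that the online bound already applies at a horizon polynomial in $n$.
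\end{abstract}

\section{Introduction}

We study the repeated allocation of a scarce resource among clients with private, changing values. In each round the clients submit reports, a central lender divides the supply, and each client learns what she has received. We ask which mechanisms make truthful reporting a \emph{dominant} strategy in the whole game. This means that it is optimal whatever the client's values are, and however the other clients react to what they see.

Securities lending is one such market: a broker distributes shares among the same short sellers every morning. Advertising slots and computing resources are allocated in the same way. If there is one round and prices are allowed, the second-price auction solves the problem. With many rounds it does not. A rival may plan to stop bidding once she has won, and then it pays to let her win early.

Diana, Kearns, Neel and Roth~\cite{DKNR} found a way around this difficulty. If the mechanism is jointly differentially private, then a client's reports barely affect what her rivals see, so the rivals can barely respond. Their mechanism is approximately optimal, and approximately truthful for most clients. Its privacy parameter in each round is of order $1/\sqrt T$, so the market has to grow with the horizon. This leaves two questions. Is some form of privacy necessary for dominant strategies? And what can be achieved in a market of fixed size that runs for a long time?

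There is a simple second way to prevent threats. Fix an order of the clients once. In every round, offer each client a menu that depends only on the clients before her. A client's reports may then be visible to her successors, but her successors cannot affect her. Our main result is that in the long run this is all that can be done. Specifically, we prove the following.

\begin{itemize}
\item Take any mechanisms in which misreporting gains $o(T)$. Under any prior with a positive density, every limit of their average allocation rules is a mixture of sequential menus (Theorem~\ref{thm:main}). This holds for arbitrary feasibility constraints, including those of combinatorial auctions. In each component of the mixture, one of any two clients has an expected allocation that ignores the other's report. In this sense, privacy in one direction is necessary.

\item For divisible goods, and for identical shares with unit demand, every such mixture can be implemented (Theorem~\ref{thm:converse}). In these settings we obtain an exact characterization.

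\item For identical shares and independent clients with diminishing marginal values, the optimal long-run welfare equals that of the best online algorithm that meets the clients in a fixed order of its choice (Theorem~\ref{thm:welfare}). The lender sees all of a round's reports at once, but gains nothing from this. For one share, the optimal ratio to the efficient allocation is $0.745\ldots$ with i.i.d.\ values (Corollary~\ref{cor:prophet}). Without a prior it is exactly the success probability in the $n$-candidate secretary problem (Theorem~\ref{thm:secretary}).

\item For one share and independent values with densities of bounded variation, the online bound holds up to $\eps$ at a horizon polynomial in $n/\eps$, even if an inverse polynomial gain per round is tolerated (Theorem~\ref{thm:poly}).
\end{itemize}

\subsection{Related Work}

The closest work is~\cite{DKNR}, from which we take the repeated game, its information structure and the solution concept. That paper does not allow prices. We do, which makes our impossibility results stronger, and our matching mechanisms use them. Joint differential privacy is due to~\cite{KPRU}. Privacy is also used to control incentives across rounds in~\cite{PRU,HLW,HK}. These works give sufficient conditions. Gao and Tang~\cite{GT} study what bidders must learn about one another in a single auction. We know of no earlier characterization for the repeated game, and of no earlier proof that dominant strategies force a constant loss of welfare in it when money is available.

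The closest structural result is that of Satterthwaite and Sonnenschein~\cite{SS}, who show that smooth, nonbossy, strategy-proof one-shot mechanisms on sufficiently rich domains are locally hierarchical. In our setting the one-shot problem imposes no hierarchy, as the second-price auction shows, and the hierarchy comes from repetition. Dobzinski, Ron and Vondr\'ak~\cite{DRV} prove lower bounds for dominant strategies in interactive one-shot auctions with limited communication. We place no limit on communication or computation. Under weaker solution concepts, efficiency or near-efficiency is attainable over time~\cite{JS,BV,AS,ET}; see also the guaranteed utilities of~\cite{Cs}.

We borrow several ideas. Deviations that preserve the distribution of reports, and their connection with cyclical monotonicity, come from~\cite{Roc,Rah}. Hiding messages in correctly distributed traffic is the principle of steganography~\cite{HLA}. Choosing a time scale at which averages are stable follows~\cite{Dru,QV}. We also use martingale duality for optimal stopping~\cite{Rog}, and the Ramsey argument of~\cite{MSM,CDFS} for secretary problems. The constants $0.745\ldots$~\cite{HiK,Ker,CFHOV} and $1/e$~\cite{GM}, and their attainment by posted prices, are known. What is new is that they bound every truthful repeated mechanism.

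\section{Model}
We describe the game first, and then the allocation rules that summarize a mechanism.

\subsection{Definitions}
\paragraph{Basic Model:}
There are $n\ge2$ clients and $T$ rounds. In round $t$, client $i$ has a type $\theta_{it}\in\Theta_i$, where $\Theta_i\subseteq[0,1]^d$ is compact and convex with nonempty interior. Her value for a bundle $x_i\in[0,1]^d$ is $\ip{\theta_{it}}{x_i}$. The feasible allocations form a nonempty compact set $F\subseteq([0,1]^d)^n$. Write $\Theta=\prod_i\Theta_i$.

Our main example is the \emph{share setting}, the environment with diminishing marginal values considered in~\cite[Section 4]{DKNR}. There are $V$ identical shares in each round, and a client can use at most $d$. A type is a nonincreasing vector of marginal values, and the bundle of $s$ shares consists of $s$ ones followed by zeros. Unit demand means $d=1$, and a \emph{single share} means $d=V=1$.

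A \emph{mechanism} $\A$ has a hidden random seed. In round $t$ it receives reports $r_t\in\Theta$ and chooses $x_t\in F$ as a function of the seed and $r_1,\dots,r_t$. Client $i$ then observes $x_{it}$. At the end she pays $p_i\in[-P,P]$, a function of the seed and all reports. Her utility is
\[
\sum_{t=1}^T\ip{\theta_{it}}{x_{it}}-p_i .
\]
A \emph{strategy} chooses a client's reports as functions of her own past bundles. All functions are measurable. Showing clients more, such as their running payments, only adds strategies, so our impossibility results also cover that case.

\paragraph{Truthfulness:}
\begin{definition}
A mechanism is \emph{$\gamma$-truthful} if for every client $i$, every sequence of her types, and all strategies of the other clients, no strategy of $i$ has expected utility more than $\gamma T$ above that of truthful reporting. A family $(\A_T)$ with $T\to\infty$ is \emph{asymptotically truthful} if $\A_T$ is $\gamma_T$-truthful with $\gamma_T\to0$, and its payment bound satisfies $\log(1+P_T)=o(T)$.
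\end{definition}

\paragraph{Allocation Rules:}
A \emph{prior} is a distribution $\mu$ on $\Theta$ with a density $\psi$ that is positive almost everywhere on $\Theta$. It need not be a product, and the mechanism may depend on it. In a \emph{reference run}, the reports $r_1,\dots,r_T$ are drawn independently from $\mu$, and independently of the seed. A \emph{rule} is a map $f:\Theta\to\conv F$. The \emph{average rule} of $\A_T$ is
\[
\bar f_T(\theta)=\frac1T\sum_{t=1}^T\E[x_t\mid r_t=\theta],
\]
computed in a reference run. It determines the expected welfare per round, $\E_\mu\sum_i\ip{\theta_i}{\bar f_{T,i}(\theta)}$. The set $\mathcal R$ of rules is convex and weakly compact in $L^2(\mu)$, so every sequence of average rules has a weakly convergent subsequence.

Given an order of the clients, let $\theta_{<i}$ denote the types of the predecessors of $i$.

\begin{definition}
A rule $f$ is a \emph{sequential menu} if there are an order of the clients and bounded functions $u_i(\theta_i,\theta_{<i})$, continuous and convex in $\theta_i$, such that
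\[
f_i(\theta)=\nabla_{\theta_i}u_i(\theta_i,\theta_{<i})\qquad\text{for all $i$ and almost all $\theta$.}
\]
\end{definition}
This is the usual description of a menu by its utility function. The bundle $f_i$ has price $\ip{\theta_i}{f_i}-u_i$, and convexity says that each type prefers her own entry. The menu depends only on the predecessors.

\section{The Structure of Truthful Mechanisms}\label{sec:structure}

\subsection{Truthful Mechanisms Are Sequential}

\begin{theorem}\label{thm:main}
For every prior and every asymptotically truthful family, each weak limit point of the average rules is a convex combination of sequential menus.
\end{theorem}

Draw an edge $j\to i$ if the reports of $j$ are statistically visible in the bundles of $i$ over some stretch of rounds. We show that a cycle in this graph yields a profitable deviation. A client $i$ on the cycle alters a small fraction of her reports to send a signal. The other clients relay it around the cycle through their own reports and bundles. The last of them can influence $i$, and rewards her. Three obstacles have to be overcome.

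\begin{enumerate}
\item The mechanism could notice the signal or the reward and cancel it with payments. We make the entire sequence of reports have the same law with and without the deviation, apart from exponentially unlikely decoding errors. Expected payments then cancel.
\item A reward has to be possible under this constraint. The deviating client perturbs her report slightly, in a way that preserves the prior. Her helper steers the goods towards the rounds in which her true value is above her report.
\item The influence graph may depend on hidden randomness and change over time. We find a time scale at which it is stable for long enough to be observed and then used.
\end{enumerate}
All proofs are in the Appendix.

\subsection{Sequential Mechanisms Are Truthful}

Call a one-round mechanism \emph{one-way} for an order if, for each outcome of its coins, every client's bundle and payment depend only on her own report and those of her predecessors. Algorithm~\ref{alg:seq} repeats such a mechanism. The order is drawn only once.

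\begin{algorithm}[h]
\caption{Sequential Mechanism}\label{alg:seq}
\begin{algorithmic}[1]
\State \textbf{Input:} a distribution over pairs $(\pi,A)$, where $A$ is one-way for the order $\pi$
\State Draw $(\pi,A)$
\For{$t=1,\dots,T$}
\State Run $A$ on the reports $r_t$ with fresh coins
\State Give each client her bundle and add her payment to her bill
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:oneway}
If every $A$ is $\gamma$-truthful as a one-round mechanism, then Algorithm~\ref{alg:seq} is $\gamma$-truthful for every $T$.
\end{lemma}

\begin{theorem}\label{thm:converse}
Suppose that $F$ is convex, or that we are in the share setting with unit demand. Then every convex combination of sequential menus is the $L^2(\mu)$ limit of the average rules of an asymptotically truthful family.
\end{theorem}

\section{Optimal Welfare}\label{sec:welfare}

\subsection{Known Priors}
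Consider the share setting with a product prior $\mu$. An \emph{online algorithm} fixes an order of the clients, sees their types one at a time, and must choose each client's number of shares before seeing the next type. Let $\ON(\mu)$ be the largest expected welfare of such an algorithm.

\begin{theorem}\label{thm:welfare}
In the share setting with a product prior, every asymptotically truthful family has expected welfare at most $\ON(\mu)+o(1)$ per round. For every $T$, there is a $0$-truthful mechanism with expected welfare $\ON(\mu)$ per round, in which payments and truthful utilities are nonnegative.
\end{theorem}

For example, take one share and two clients with independent uniform values. The efficient allocation has welfare $2/3$, while the best truthful repeated mechanism has long-run welfare $\E\max(\theta_1,1/2)=5/8$.

For i.i.d.\ nonnegative values with finite mean, the infimum over $n$ and over distributions of the ratio between the optimal stopping value and the expected maximum is a constant $\alpha^*\approx0.745$~\cite{HiK,Ker,CFHOV}. This gives the following.

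\begin{corollary}\label{cor:prophet}
For a single share and i.i.d.\ clients, the worst-case ratio between the optimal long-run welfare of asymptotically truthful families and the efficient welfare is $\alpha^*$.
\end{corollary}

\subsection{No Prior}
For a single share, say that a family \emph{guarantees} $\alpha\in[0,1]$ if its expected welfare under truthful reporting is at least $\alpha\sum_t\max_i\theta_{it}-o(T)$, uniformly over fixed tables of values $(\theta_{it})$. Let $\alpha_n$ be the largest probability with which a stopping rule that uses only comparisons selects the best of $n$ candidates arriving in random order. It is classical that $\alpha_n\to1/e$. An optimal rule rejects a fixed number of candidates and then takes the first one who beats them all~\cite{GM}.

\begin{theorem}\label{thm:secretary}
For every $n$, the best guarantee of an asymptotically truthful family is $\alpha_n$. It is attained by $0$-truthful mechanisms with no additive loss.
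\end{theorem}

\section{A Polynomial Horizon}\label{sec:poly}

The proof of Theorem~\ref{thm:main} uses compactness and gives no rate. For a single share we give a direct argument. The clients run a message-passing protocol through the auction, and the states of this protocol supply an upper bound on the auction's welfare.

\begin{theorem}\label{thm:poly}
There is an absolute constant $C$ with the following property. Consider a single share and a product prior whose marginal densities, extended by zero to $\mathbb R$, have total variation at most $\Lambda$, where $\Lambda\ge2$. Let $\eps\in(0,1)$, and suppose that
\[
\gamma\le\frac{\eps^2}{144\Lambda n^4}
\qquad\text{and}\qquad
T\ge \frac{C\Lambda^2n^{19}}{\eps^8}\log\frac{\Lambda(1+P)}{\eps}.
\]
Then every $\gamma$-truthful mechanism has expected welfare at most $\ON(\mu)+\eps$ per round.
\end{theorem}

We have not optimized the exponents. We do not know whether Theorem~\ref{thm:main} has a polynomial rate in general.

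\begin{remark}[Discrete types]
Some richness of the types is needed. Suppose that client 1 has values in $\{0,2/3\}$ and client 2 in $\{1/3,1\}$. Give one share to the higher report, at price $2/3$ for client 1 and $1/3$ for client 2. A truthful client obtains her largest possible utility in every round, so this is $0$-truthful. Yet its rule is deterministic and each allocation depends on the other client's report. In the basic model of~\cite{DKNR}, where demands are integers and only usage counts, a fixed priority order is optimal, and it is exactly truthful by the proof of Lemma~\ref{lem:oneway}. The loss of welfare appears when clients value the shares differently.
\end{remark}

\begin{remark}[What the opponents know]
Dominance quantifies over both a client's types and her opponents' strategies, so those strategies may be tailored to her types. Our proofs use this. They do not apply to the weaker requirement that truthfulness be optimal on average over her types, against opponents who are ignorant of them.
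\end{remark}

\appendix

\section{Preliminaries}

We use Azuma's inequality in the following form: a sum of $w$ martingale differences in $[-1,1]$ is at least $\lambda>0$ with probability at most $e^{-\lambda^2/(2w)}$. Fix versions $\mu_j(\cdot\mid\theta_{-j})$ of the conditional distributions of the prior.

\subsection{Tests}
A \emph{score} is a function $\phi(\theta,x)=\ip{H(\theta)}{x}$, with $H$ bounded, that takes values in $[-1,1]$ on $\Theta\times\conv F$. For a rule $f$ and an interval $W$ of rounds, write
\[
\phi(f)=\E_\mu\,\phi(\theta,f(\theta)),\qquad \phi(W)=\frac1{|W|}\sum_{t\in W}\phi(r_t,x_t).
\]
The map $f\mapsto\phi(f)$ is linear and weakly continuous. We call two kinds of scores \emph{tests}.
\begin{itemize}
\item For $j\ne i$, a test on the edge $j\to i$ is a score $g(\theta)x_i[a]$. Here $x_i[a]$ is coordinate $a$ of $x_i$, $|g|\le1$, and $\int g(y,\theta_{-j})\,\mu_j(dy\mid\theta_{-j})=0$ for all $\theta_{-j}$.
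\item A test on the loop $i\to i$ is given by a coupling $(\theta,\theta')$ with both marginals $\mu$ and with $\theta_{-i}=\theta'_{-i}$. Its score is $\phi(r,x)=\frac1d\ip{\E[\theta_i-\theta'_i\mid\theta'=r]}{x_i}$.
\end{itemize}
For an order $\pi$, let $\mathcal S_\pi$ be the set of rules $f$ with $\phi(f)\le0$ for every test on a loop, and for every test on an edge from a later client to an earlier one. This set is convex and weakly compact, and it contains the constant rules.

\begin{lemma}\label{lem:menus}
Every $f\in\mathcal S_\pi$ is a sequential menu.
\end{lemma}
\begin{proof}
Let $j$ come after $i$. The test with $g=f_i[a]-\E[f_i[a]\mid\theta_{-j}]$ has $\phi(f)=\E g^2$, so $g=0$ almost everywhere. Thus $f_i$ agrees almost everywhere with a function of $\theta_{-j}$. The prior has the same null sets as the uniform measure on $\Theta$, which is a product. Averaging uniformly over the later clients one at a time therefore leaves $f_i$ unchanged almost everywhere. So we may write $f_i=f_i(\theta_i,\theta_{<i})$.

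Fix $k\ge2$. Draw $\theta_{-i}$ from its marginal, and then $c_1,\dots,c_k$ independently from $\mu_i(\cdot\mid\theta_{-i})$. With $c_{k+1}=c_1$, put
\[
D=\sum_{l=1}^k\ip{c_{l+1}-c_l}{f_i(c_l,\theta_{<i})}.
\]
Let $\theta_i'=c_1$. Let $\theta_i=c_2$ if $D>0$, and $\theta_i=c_1$ otherwise. Since $D$ is invariant under rotation of the $c_l$, both profiles have law $\mu$, and the resulting loop test has $\phi(f)=\E[D^+]/(kd)$. Hence $D\le0$ almost surely.

It follows that for almost every $\theta_{<i}$ we have $D\le0$ for all $k$ and Lebesgue-almost all $(c_1,\dots,c_k)$. Fix such a $\theta_{<i}$. Averaging over products of shrinking balls extends the inequality to all tuples of interior Lebesgue points of $f_i(\cdot,\theta_{<i})$. This is cyclical monotonicity on that set of points. Rockafellar's theorem~\cite{Rock} says that a cyclically monotone map consists of subgradients of a proper convex function, which can be taken to be a supremum of affine functions with slopes in the range of the map. Call this function $u_i(\cdot,\theta_{<i})$. Its slopes lie in $[0,1]^d$, so it is finite and $1$-Lipschitz for the $\ell_1$ norm. Its gradient is $f_i$ almost everywhere on $\Theta_i$.

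Normalize $u_i$ to vanish at a fixed interior point $c_0$, so that $|u_i|\le d$ on $\Theta_i$. For the exceptional $\theta_{<i}$ set $u_i=0$. For interior $c$, the value $u_i(c,\theta_{<i})$ is the limit of the line integrals from $c_0$ to $c$ of mollifications of $f_i(\cdot,\theta_{<i})$. So $u_i$ is measurable in $\theta_{<i}$, and by continuity in $c$ it is jointly measurable.
\end{proof}

\subsection{Covert deviations}
Our deviations are specified by a random \emph{script}. The script has one entry for each round, and the entries are independent of each other and of the seed. It determines the types of one client $i$, a deviation for her, and strategies for all other clients. Truthfulness applies to every realization of the script, and hence on average.

The \emph{past} of round $t$ consists of the seed and the earlier entries of the script. Given the past, $x_t$ is a fixed function of $r_t$. If $r_t$ has conditional law $\mu$ given the past in every round, then the execution is a reference run.

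\begin{lemma}\label{lem:covert}
Consider the two executions of a script in a $\gamma$-truthful mechanism, one with $i$ truthful and one with $i$ deviating. Suppose that each agrees, except with probability $\beta$, with an \emph{ideal} execution that is a reference run, and that $i$ is truthful in the first ideal execution. Then in the second ideal execution,
\[
\sum_t\E\ip{\theta_{it}-r_{it}}{x_{it}}\le\gamma T+4\beta(dT+P).
\]
\end{lemma}
\begin{proof}
The quantity $\sum_t\ip{r_{it}}{x_{it}}-p_i$ is a function of the seed and the reports, so it has the same expectation in both ideal executions. In the first it is the utility of $i$. The left side of the claim is therefore the difference of her ideal expected utilities. Utilities are at most $dT+P$ in absolute value, so each ideal expected utility is within $2\beta(dT+P)$ of the real one. The real gain is at most $\gamma T$.
\end{proof}

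The next lemma constructs the reward. Extend $\psi$ by zero, let $\mathbf e_{ia}$ be the unit vector for coordinate $a$ of client $i$, and put
\[
\rho(\eta)=\max_{i,a}\tfrac12\|\psi-\psi(\cdot+\eta\mathbf e_{ia})\|_1 .
\]
Translation is continuous in $L^1$, so $\rho(\eta)\to0$ as $\eta\to0$.

\begin{lemma}\label{lem:reward}
Let $g(\theta)x_i[a]$ be a test on $j\to i$ with $j\neq i$, and let $\eta>0$. There is a coupling $(\theta,\theta',\theta'')$, with all three marginals equal to $\mu$, such that $\theta_{-i}=\theta'_{-i}$, $\theta'_{-j}=\theta''_{-j}$, and for every $X:\Theta\to[0,1]^d$,
\begin{align*}
\E\ip{\theta_i-\theta'_i}{X(\theta')}&\ge-\eta\rho(\eta),\\
\E\ip{\theta_i-\theta''_i}{X(\theta'')}&\ge\eta\,\E\big[g(\theta'')X(\theta'')[a]\big]-\eta\rho(\eta).
\end{align*}
The law of $(\theta,\theta')$ does not depend on $g$.
\end{lemma}
\begin{proof}
Write $\mathbf e=\mathbf e_{ia}$. Draw $\theta'\sim\mu$ and an independent uniform sign $s$. Take one Metropolis step: set $\theta=\theta'+\eta s\mathbf e$ with probability $\min\{1,\psi(\theta'+\eta s\mathbf e)/\psi(\theta')\}$, and otherwise set $\theta=\theta'$. The density of $\theta$ at $v$ is
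\[
\tfrac12\sum_s\min\{\psi(v-\eta s\mathbf e),\psi(v)\}+\psi(v)-\tfrac12\sum_s\min\{\psi(v),\psi(v+\eta s\mathbf e)\}=\psi(v).
\]
The step is rejected with probability at most $\rho(\eta)$.

Next put $\theta''=(y,\theta'_{-j})$, where $y$ is drawn from the probability measure
\[
\big(1+s\,g(y,\theta'_{-j})\big)\,\mu_j(dy\mid\theta'_{-j}).
\]
The pair $(s,\theta'')$ has law $\frac12(1+sg(\theta''))\mu(d\theta'')$. Thus $\theta''\sim\mu$ and $\E[s\mid\theta'']=g(\theta'')$, whereas $\E[s\mid\theta']=0$. The vector $\theta_i-\theta'_i=\theta_i-\theta''_i$ is zero if the step is rejected. Otherwise it is $\eta s$ in coordinate $a$ and zero elsewhere. Both inequalities follow.
\end{proof}

\section{Proofs from Section~\ref{sec:structure}}

A \emph{cycle of tests} is a list $\phi_1,\dots,\phi_k$, with $1\le k\le n$, in which $\phi_l$ is a test on $i_{l-1}\to i_l$, the clients $i_0,\dots,i_{k-1}$ are distinct, and $i_k=i_0$. The case $k=1$ is a loop.

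\begin{lemma}\label{lem:cycle}
Fix a $\gamma$-truthful mechanism, a cycle of tests, consecutive intervals $W_0,\dots,W_k$ of $w$ rounds each, and $\delta,\eta\in(0,1)$. In a reference run, let $\mathcal E$ be the event that $\phi_k(W_0)\ge\delta$ and that $\phi_l(W_l)\ge\delta$ for all $1\le l<k$. Then
\[
\delta\Pr[\mathcal E]\le\E|\phi_k(W_k)-\phi_k(W_0)|+\Delta,
\]
where $\kappa=\exp(-\eta^4\delta^2w/8)$ and
\[
\Delta=\rho(\eta)+d\eta+n\kappa+\frac{\gamma T+4n\kappa(dT+P)}{\eta w}.
\]
\end{lemma}
\begin{proof}
Suppose first that $k\ge2$. Write $i=i_0$, $j=i_{k-1}$ and $q=\eta^2$.

\textbf{Script:} Every entry contains a profile $\theta_t\sim\mu$, and $\theta_{it}$ is the true type of $i$. For $t\in W_l$ with $1\le l<k$, the entry also contains an independent flag $\xi_t\in\{0,1\}$ of mean $q$, and a profile $\theta'_t$ obtained from $\theta_t$ by redrawing the type of $i_{l-1}$ from its conditional distribution. For $t\in W_k$, the entry is a triple $(\theta_t,\theta'_t,\theta''_t)$ from Lemma~\ref{lem:reward} for the test $\phi_k$.

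\textbf{Strategies:} All clients start inactive. Each reports her component of $\theta_t$, with the following exceptions.
\begin{enumerate}
\item If $i$ is deviating, she becomes active after $W_0$ provided that $\phi_k(W_0)\ge\delta$. If she is truthful, she never becomes active.
\item During $W_l$, for $1\le l<k$, an active client $i_{l-1}$ reports her component of $\theta'_t$ whenever $\xi_t=1$. Client $i_l$ becomes active after $W_l$ if
\begin{equation}\label{eq:check}
\sum_{t\in W_l}\xi_t\,\phi_l(\theta'_t,x_t)\ge qw\delta/2 .
\end{equation}
\item During $W_k$, an active $i$ reports $\theta'_{it}$, and an active $j$ reports $\theta''_{jt}$.
\end{enumerate}
The score $\phi_l$ involves only the bundle of $i_l$. So for each realization of the script these are valid strategies. The opponents use the same strategies whether or not $i$ deviates.

\textbf{Covertness:} In the ideal executions we let $i_l$ become active only if \eqref{eq:check} holds and $i_{l-1}$ is active. If $i_{l-1}$ is inactive, her redrawn type is not used. Given the past, $\theta_t$ and $\xi_t$, each summand of \eqref{eq:check} then has mean zero. By Azuma's inequality, \eqref{eq:check} holds with probability at most $\kappa$ in this case. Each real execution therefore agrees with its ideal one except with probability $n\kappa$.

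In the truthful ideal execution nobody is active, so $r_t=\theta_t$. In the deviating ideal execution, $j$ is active only if $i$ is. So $r_t$ is always one of the complete profiles $\theta_t,\theta'_t,\theta''_t$, selected using only the past and $\xi_t$. Given the past and $\xi_t$, it has law $\mu$. Both ideal executions are thus reference runs, and Lemma~\ref{lem:covert} applies with $\beta=n\kappa$. From now on we work in the deviating ideal execution. Let $\mathcal K$ be the event that $j$ becomes active.

\textbf{Delivery:} When $i_{l-1}$ is active, the left side of \eqref{eq:check} equals
\[
qw\,\phi_l(W_l)+\sum_{t\in W_l}(\xi_t-q)\phi_l(r_t,x_t).
\]
Given the past, $\xi_t$ is independent of $r_t$, so the last sum consists of martingale differences. It is below $-qw\delta/2$ with probability at most $\kappa$. Hence
\begin{equation}\label{eq:delivery}
\Pr[\mathcal E]\le\Pr[\mathcal K]+n\kappa .
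\end{equation}

\textbf{Gain:} Client $i$ misreports only in the flagged rounds of $W_1$ and in $W_k$. The former contribute at least $-dqw$ to the sum in Lemma~\ref{lem:covert}. In each round of $W_k$ we apply Lemma~\ref{lem:reward} conditionally on the past. We use its second inequality on $\mathcal K$, and its first when $i$ is active and $j$ is not. This gives
\[
\eta w\,\E[\one_{\mathcal K}\phi_k(W_k)]-\eta w\rho(\eta)-dqw\le\gamma T+4n\kappa(dT+P),
\]
that is, $\E[\one_{\mathcal K}\phi_k(W_k)]\le\Delta-n\kappa$. On $\mathcal K$ we have $\phi_k(W_0)\ge\delta$. Therefore
\begin{equation}\label{eq:gain}
\delta\Pr[\mathcal K]\le\E|\phi_k(W_k)-\phi_k(W_0)|+\Delta-n\kappa .
\end{equation}
Together, \eqref{eq:delivery} and \eqref{eq:gain} prove the claim.

If $k=1$, let the entries in $W_1$ be draws $(\theta_t,\theta'_t)$ of the coupling that defines $\phi_1$. Everyone reports according to $\theta_t$, except that on $\mathcal E$ the deviating client $i_0$ reports according to $\theta'_t$ during $W_1$. Lemma~\ref{lem:covert} with $\beta=0$ gives $dw\,\E[\one_{\mathcal E}\phi_1(W_1)]\le\gamma T$. This implies \eqref{eq:gain} with $\mathcal K=\mathcal E$.
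\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
\begin{proof}
The set $\conv\bigcup_\pi\mathcal S_\pi$ is weakly compact, since there are finitely many orders. By Lemma~\ref{lem:menus} it suffices to show that every limit point lies in it. A point outside it can be strictly separated from it by an $L^2$ function. Bounded functions are dense and $\mathcal R$ is bounded, so after scaling we may separate by a score. It is therefore enough to prove, for every score $h$, that
\begin{equation}\label{eq:goal}
\limsup_T h(\bar f_T)\le h^*:=\max_\pi\max_{f\in\mathcal S_\pi}h(f).
\end{equation}
Fix $h$ and $\eps>0$.

\textbf{Finitely many cycles:} Let $\mathcal R_\eps=\{f\in\mathcal R:h(f)\ge h^*+\eps\}$. For $f\in\mathcal R_\eps$, form the directed graph of all edges and loops that carry a test with $\phi(f)>0$. If it were acyclic, a topological order $\pi$ would give $f\in\mathcal S_\pi$, which is impossible. So some cycle of tests is strictly positive at $f$. Strict lower bounds on finitely many scores define weakly open sets, and $\mathcal R_\eps$ is weakly compact. Hence there are $\delta\in(0,1)$ and a finite list of $M$ cycles with this property: for each $f\in\mathcal R_\eps$, all tests of some listed cycle exceed $3\delta$ at $f$.

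Let $z$ be the vector consisting of $h$ and all tests in the list, and let $N$ be its dimension.

\textbf{Long intervals resemble rules:} The set $Q=\{z(f):f\in\mathcal R\}\subset\mathbb R^N$ is compact and convex. Choosing near-maximizers from a countable dense subset of $F$ shows that its support function is $\E_\mu m_\lambda$, where $m_\lambda(\theta)=\max_{x\in F}\ip{\lambda}{z(\theta,x)}$. For an interval $B$ of a reference run,
\[
\operatorname{dist}(z(B),Q)\le\sup_{\|\lambda\|\le1}\Big(\frac1{|B|}\sum_{t\in B}m_\lambda(r_t)-\E_\mu m_\lambda\Big).
\]
The functions $m_\lambda$ are bounded and $\sqrt N$-Lipschitz in $\lambda$. By the law of large numbers on a finite net, the right side tends to zero in probability as $|B|\to\infty$, at a rate that does not depend on the mechanism.

Suppose that the distance is at most $\min(\delta,\eps)$ and that $h(B)\ge h^*+2\eps$. A rule attaining the distance then lies in $\mathcal R_\eps$. So all tests of some listed cycle are at least $2\delta$ on $B$.

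\textbf{A stable scale:} Let $L=n+1$ and fix an integer $J$. Discard fewer than $L^J$ final rounds so that $L^J$ divides the number that remain. At level $\ell\in\{0,\dots,J\}$, split these rounds into $L^\ell$ equal intervals. Let $E_\ell\in[0,N]$ be the average of $\E\|z(B)\|^2$ over the intervals $B$ of level $\ell$. Each $z(B)$ is the mean of $z(W)$ over the $L$ children $W$ of $B$. So for a uniformly random interval $B$ of level $\ell$, independent of the run,
\[
E_{\ell+1}-E_\ell=\frac1L\,\E\sum_W\|z(W)-z(B)\|^2 .
\]
Choose $\ell<J$ for which this is at most $N/J$. Then $D=\max_W\|z(W)-z(B)\|$ satisfies $\E D\le\sqrt{LN/J}$. The children have length $w\ge\lfloor T/L^J\rfloor$.

\textbf{Conclusion:} Take a listed cycle, of length $k$. For each value of $B$, apply Lemma~\ref{lem:cycle} to the first $k+1$ children of $B$. If all tests of the cycle are at least $2\delta$ on $B$, then either $D>\delta$ or $\mathcal E$ occurs. By Markov's inequality and the lemma, this has probability at most $(3\E D+\Delta)/\delta$.

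Keep $J$ and $\eta$ fixed and let $T\to\infty$. Then $w=\Omega(T)$ and $\kappa=e^{-\Omega(T)}$, so asymptotic truthfulness gives $\Delta\to\rho(\eta)+d\eta$. Moreover $h(\bar f_T)=\E h(B)+o(1)$ and $|h|\le1$. A union bound over the listed cycles yields
\[
\limsup_T h(\bar f_T)\le h^*+2\eps+\frac{2M}{\delta}\Big(3\sqrt{LN/J}+\rho(\eta)+d\eta\Big).
\]
The numbers $M$, $N$ and $\delta$ do not depend on $J$ or $\eta$. Letting $J\to\infty$ and $\eta\to0$, and then $\eps\to0$, proves \eqref{eq:goal}.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:oneway}.}
\begin{proof}
Condition on $(\pi,A)$, and fix a client $i$ and the strategies of the others. By induction on $t$, for each outcome of the coins, the reports and bundles of the predecessors of $i$ do not depend on her strategy. The coins of round $t$ are independent of $r_t$. So her expected utility from round $t$ is the expectation of her one-round expected utility at $(r_{it},r_{<i,t})$. Replacing $r_{it}$ by $\theta_{it}$ lowers this by at most $\gamma$. Now sum over $t$.
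\end{proof}

We will use systematic rounding. Given numbers $m_i\ge0$ with $\sum_im_i\le V$, draw $\upsilon$ uniformly from $[0,1)$ and set
\begin{equation}\label{eq:round}
s_i=\lfloor\upsilon+m_1+\dots+m_i\rfloor-\lfloor\upsilon+m_1+\dots+m_{i-1}\rfloor .
\end{equation}
Then $\sum_is_i\le V$, $s_i\in\{\lfloor m_i\rfloor,\lceil m_i\rceil\}$ and $\E s_i=m_i$. Also, $s_i$ depends only on $\upsilon$ and $m_1,\dots,m_i$.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:converse}.}
\begin{proof}
Algorithm~\ref{alg:seq} can draw a component of the mixture at the start, so consider one sequential menu $f$. Fix $\zeta\in(0,1/2]$. In each round, replace $r$ by $\tilde r=(1-\zeta)r+\zeta y$, where $y$ is uniform on $\Theta$. Allocate $f(\tilde r)$; in the share setting, round it by \eqref{eq:round} in the order of the menu. Charge client $i$ the amount $\ip{\tilde r_i}{f_i(\tilde r)}-u_i(\tilde r_i,\tilde r_{<i})$.

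For every $r$, the profile $\tilde r$ has a density, so it almost surely avoids the exceptional set in the definition of $f$. The mechanism is therefore one-way up to events of probability zero, which affect no expectation. Given $\tilde r$, the expected utility of type $\theta_i$ is
\[
u_i(\tilde r_i,\tilde r_{<i})+\ip{\theta_i-\tilde r_i}{f_i(\tilde r)}.
\]
By convexity this is at most $u_i(\theta_i,\tilde r_{<i})$. If $r_i=\theta_i$, it is at least $u_i(\theta_i,\tilde r_{<i})-2d\zeta$, because the gradients of $u_i$ lie in $[0,1]^d$. By Lemma~\ref{lem:oneway} the repeated mechanism is $2d\zeta$-truthful. Its payments are $O(T)$.

Its average rule is $\E_yf((1-\zeta)\theta+\zeta y)$. As operators on $L^1(\Theta)$ with Lebesgue measure, these averages have norm at most $(1-\zeta)^{-nd}$, and they converge to the identity on continuous functions. So the average rule tends to $f$ in that space as $\zeta\to0$. It then converges in $\mu$-measure and, being bounded, in $L^2(\mu)$. Take $\zeta=1/(T+1)$.
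\end{proof}

\section{Proofs from Section~\ref{sec:welfare}}

\noindent\textbf{Proof of Theorem~\ref{thm:welfare}.}
\begin{proof}
Welfare is linear and weakly continuous in the rule. By Theorem~\ref{thm:main}, for the upper bound it suffices to consider one sequential menu $f$. The expected number of shares $m_i=\sum_af_i[a]$ depends only on $\theta_i$ and $\theta_{<i}$. So \eqref{eq:round}, applied in the order of the menu, is a randomized online algorithm. Its expected bundle for $i$ is the vector in $[0,1]^d$ of total mass $m_i$ that fills the coordinates from the first one onwards. Marginal values are nonincreasing, so this vector is worth at least $\ip{\theta_i}{f_i}$. Hence $f$ has welfare at most $\ON(\mu)$.

For attainment, fix an optimal order. Let $C_i(v)$ be the optimal expected online welfare of the clients after $i$ when $v$ shares are left for them. When $i$ is reached with $v$ shares left, offer her each quantity $0\le s\le\min(d,v)$ at the price $C_i(v)-C_i(v-s)\ge0$. Give her an offer that is best for her report. This is one-way and truthful, and the offer $s=0$ is free. Under truthful reports it maximizes her value plus $C_i(v-s)$, so by backward induction it is an optimal online algorithm. Apply Lemma~\ref{lem:oneway}.
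\end{proof}

\noindent\textbf{Proof of Corollary~\ref{cor:prophet}.}
\begin{proof}
By Theorem~\ref{thm:welfare} the ratio is $\ON(\mu)/\E\max_i\theta_i$, which is at least $\alpha^*$. For fixed $n$, both terms are $n$-Lipschitz functions of the common marginal in the $1$-Wasserstein distance, and the ratio is invariant under scaling. Take a distribution whose ratio is close to $\alpha^*$. Truncating it, scaling it into $[0,1]$, and approximating it by a positive density changes the ratio arbitrarily little.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:secretary}.}
\begin{proof}
\textbf{Attainment:} Draw one uniformly random order. In each round, run the optimal secretary rule on the reports, breaking ties by the clients' names. The winner pays the largest report among the initially rejected clients, or zero if there are none. This is one-way and truthful, so Lemma~\ref{lem:oneway} applies. For each fixed table and each round, a client of highest value wins with probability at least $\alpha_n$.

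\textbf{Upper bound:} Suppose that an asymptotically truthful family guarantees $\alpha$. Fix $\eps\in(0,1/2]$ and let $G=\{\eps,\eps^2,\dots,\eps^m\}$, with $m$ large. Consider the maps $f$, defined on the profiles $v\in G^n$ with distinct entries, such that $f_i\ge0$ depends only on $v_1,\dots,v_i$ and $\sum_if_i\le1$. They form a polytope $\mathcal O$. For an $n$-element set $S\subseteq G$, let $\mathrm{val}(f,S)$ be the expected welfare of $f$ on a uniformly random arrangement of $S$.

Let $\nu$ be any distribution on such sets, and let $v$ be a uniformly random arrangement of $S\sim\nu$. Let $y$ be uniform on $[0,1]^n$ and let $\zeta\in(0,1/2]$. Define a prior by taking $v+\zeta y$ with probability $1-\zeta$, and $y$ otherwise. By the guarantee and Theorem~\ref{thm:main}, some sequential menu $f$ has welfare at least $\alpha\E\max_i\theta_i$ under this prior. The prior is exchangeable, so we may assume that the order of $f$ is $1,\dots,n$. Then $f'(v)=\E_yf(v+\zeta y)$ belongs to $\mathcal O$, and
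\[
\E_{S\sim\nu}\big[\mathrm{val}(f',S)-\alpha\max S\big]\ge-3\zeta .
\]
Let $\zeta\to0$ and apply the minimax theorem. We obtain one $f\in\mathcal O$ with $\mathrm{val}(f,S)\ge\alpha\max S$ for every $S$.

Round each $f_i$ down to a multiple of $\eps$. For each $i\le n$, color the $i$-element subsets of $G$ by the list of rounded values of $f_i$ on their $i!$ arrangements. If $m$ is large enough, repeated use of Ramsey's theorem gives an $n$-element set $S$ on which each of these colorings is constant. On $S$, the rounded $f_i$ depends only on the relative order of $v_1,\dots,v_i$, and the rounded values sum to at most one. They are thus the stopping probabilities of a randomized rule that uses only comparisons. Hence $f$ selects $\max S$ with probability at most $\alpha_n+n\eps$. Every other element of $S$ is at most $\eps\max S$. So $\alpha\le\alpha_n+(n+1)\eps$, and $\eps$ was arbitrary.
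\end{proof}

\section{Proofs from Section~\ref{sec:poly}}

\noindent\textbf{Proof of Theorem~\ref{thm:poly}.}
\begin{proof}
Set
\[
\delta=\frac{\eps}{12n^2},\quad \eta=\frac\delta\Lambda,\quad q=\delta\eta,\quad R=\Big\lceil\frac n\delta\Big\rceil,\quad w=\Big\lfloor\frac T{R^2}\Big\rfloor,\quad \kappa=e^{-q^2\delta^2w/8},\quad \beta=R^2n^24^n\kappa .
\]
The variation bound gives $\rho(\eta)\le\Lambda\eta=\delta$. If $C$ is large enough, the hypotheses give
\[
\gamma\le q,\qquad R^2\le\delta T,\qquad 4\beta(T+P)\le qT,\qquad\kappa\le\delta .
\]
Split the first $R^2w$ rounds into $R$ \emph{epochs}, each consisting of $R$ \emph{blocks} of $w$ rounds. The remaining rounds contribute at most $\delta T$ to the welfare. Sums over $t$ below omit them, and in the scripts everyone reports according to a draw $\theta_t\sim\mu$ in those rounds.

For $S\subseteq[n]$, let $\ON(S)$ be the optimal online welfare when only the clients in $S$ are present, and write $\ON=\ON([n])$. This function is monotone. Placing a new client first shows that
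\begin{equation}\label{eq:bellman}
\ON(S)+\E(\theta_j-\ON(S))^+\le\ON(S\cup\{j\})\qquad(j\notin S).
\end{equation}

\textbf{The protocol:} Take a reference run together with independent flags $\xi_t\in\{0,1\}$ of mean $q$. Each client $j$ has a state $(K_j,A_j)$, a pair of subsets of $[n]$, which changes only between blocks. The set $K_j$ starts as $\{j\}$ and records whom $j$ has ever heard from. The set $A_j$ is reset to $\{j\}$ at the start of each epoch; besides $j$, it records whom she regards as her predecessors. Her state determines
\[
\tau_j=\ON([n]\setminus A_j),\qquad e_j=\E(\theta_j-\tau_j)^+,\qquad g_j(y)=e_j-(y-\tau_j)^+ .
\]
For each state, $g_j$ has mean zero and $|g_j|\le1$. At the end of a block $W$, client $i$ \emph{hears} $j\ne i$ if
\[
\sum_{t\in W}\xi_t\,g_j(r_{jt})\,x_{it}\ge qw\delta/2 .
\]
She then adds $K_j$ to $K_i$. If $i\notin K_j$, she also adds $A_j$ to $A_i$. All updates use the states held during the block.

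\textbf{Incentives:} We claim that for every $i\ne j$,
\begin{equation}\label{eq:pair}
G_{ij}:=\sum_t\E\big[\one\{i\in K_j\}\,g_j(r_{jt})\,x_{it}\big]\le5\delta T .
\end{equation}
Fix the pair. Write $g_{k,\sigma}$ for the function $g_k$ in state $\sigma$. The script entry for round $t$ has three independent parts:
\begin{itemize}
\item the flag $\xi_t$;
\item independent draws $b^\sigma_{kt}\sim\mu_k$, one for every client $k$ and every state $\sigma$;
\item a pair $(\theta_t,\theta'_t)$ from Lemma~\ref{lem:reward}, and for every $\sigma$ a profile $\theta''_t(\sigma)$ that completes it to the triple for the test $g_{j,\sigma}(\theta_j)x_i$.
\end{itemize}
The true type of $i$ is $\theta_{it}$. All clients other than $i$ \emph{participate}, and $i$ participates exactly when she deviates.

In a flagged round, a participant $k$ in state $\sigma$ reports $b^\sigma_{kt}$. In an unflagged round everyone reports according to $\theta_t$, with two exceptions. A deviating $i$ reports $\theta'_{it}$. If $i\in K_j$, then $j$ reports her component of $\theta''_t(\sigma)$, where $\sigma$ is her state. After a block $W$, each participant $l$ examines all pairs $(k,\sigma)$ with $k\ne l$. If
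\[
\sum_{t\in W}\xi_t\,g_{k,\sigma}(b^\sigma_{kt})\,x_{lt}\ge qw\delta/2,
\]
she updates as though she had heard $k$ in state $\sigma$. This uses only the script and her own bundles.

In the ideal executions, a pair $(k,\sigma)$ is ignored unless $k$ participates and is in state $\sigma$. For an ignored pair the draws $b^\sigma_{kt}$ are unused, so by Azuma's inequality it passes a given check with probability at most $\kappa$. Real and ideal executions thus agree except with probability $\beta$. In the truthful ideal execution, $i$ never enters the set $K_l$ of another client, so $j$ never uses $\theta''_t$. It follows that in both ideal executions $r_t$ has law $\mu$ given the past and $\xi_t$. In particular, the deviating ideal execution is exactly the protocol above, whatever the pair $(i,j)$.

Flagged rounds contribute at least $-qT$ to the sum in Lemma~\ref{lem:covert}. Applying Lemma~\ref{lem:reward} to the unflagged rounds, conditionally on the past, gives
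\[
\eta(1-q)G_{ij}-\eta\rho(\eta)T-qT\le\gamma T+4\beta(T+P)\le2qT .
\]
Since $G_{ij}\le T$, we get $G_{ij}/T\le q+\rho(\eta)+3q/\eta\le5\delta$. This proves \eqref{eq:pair}.

\textbf{Calm blocks:} Call a block \emph{calm} if no set $K_i$ grows in any update of its epoch, and no set $A_i$ grows in the update at the end of the block. The sets $K_i$ grow at most $n^2$ times in all, and the sets $A_i$ grow at most $n^2$ times in each epoch. So the fraction of blocks that are not calm is at most $2n^2/R\le2n\delta$.

In an epoch in which the sets $K_i$ do not grow, $A_i$ absorbs $A_j$ only when $K_j\subseteq K_i$ and $i\notin K_j$. In that case $|K_j|<|K_i|$. By induction over the epoch, every $k\in A_i\setminus\{i\}$ has $|K_k|<|K_i|$. We deduce that in a calm block, for every set $I$ of clients,
\begin{equation}\label{eq:budget}
\ON\Big([n]\setminus\bigcup_{j\in I}A_j\Big)+\sum_{j\in I}e_j\le\ON .
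\end{equation}
To see this, list $I$ as $j_1,j_2,\dots$ in nondecreasing order of $|K_j|$. Put $S_l=[n]\setminus(A_{j_1}\cup\dots\cup A_{j_l})$, with $S_0=[n]$. Then $j_l\in S_{l-1}\setminus S_l$, and $\tau_{j_l}\ge\ON(S_l)$. By \eqref{eq:bellman},
\[
\ON(S_l)+e_{j_l}\le\ON(S_l\cup\{j_l\})\le\ON(S_{l-1}).
\]
Summing over $l$ gives \eqref{eq:budget}.

\textbf{Welfare:} In a given block, let $I_i$ consist of $i$ and of the clients $j$ with $i\notin K_j$ whom $i$ hears at the end of the block. Put $Z_t=\ON-\sum_jg_j(r_{jt})$. The states in round $t$ are determined by earlier rounds, so $\E Z_t=\ON$.

Suppose that the block is calm. Taking $I=[n]$ in \eqref{eq:budget} gives $Z_t\ge\ON-\sum_je_j\ge0$. Since $A_i$ does not grow, $\bigcup_{j\in I_i}A_j=A_i$. Taking $I=I_i$ therefore gives $\tau_i+\sum_{j\in I_i}e_j\le\ON$. Hence
\[
r_{it}\le\tau_i+\sum_{j\in I_i}(r_{jt}-\tau_j)^+\le\ON-\sum_{j\in I_i}g_j(r_{jt})=Z_t+\sum_{j\notin I_i}g_j(r_{jt}).
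\]
Multiply by $x_{it}$ and sum over $i$, using $\sum_ix_{it}\le1$ and $Z_t\ge0$:
\begin{equation}\label{eq:cert}
\sum_ir_{it}x_{it}\le Z_t+\sum_i\sum_{j\notin I_i}g_j(r_{jt})\,x_{it}.
\end{equation}
In any block, the left side is at most $1$ and the right side is at least $1-2n$. So in a block that is not calm, \eqref{eq:cert} holds after adding $2n$ to the right side. These corrections total at most $4n^2\delta T$.

The pairs with $j\notin I_i$ are of two kinds. The first kind consists of all pairs $j\ne i$ with $i\in K_j$. By \eqref{eq:pair}, their expected total contribution is at most $5n^2\delta T$. In the second kind, $i\notin K_j$ and $i$ does not hear $j$. For such a pair,
\[
q\sum_{t\in W}g_j(r_{jt})x_{it}<\frac{qw\delta}2+\sum_{t\in W}(q-\xi_t)g_j(r_{jt})x_{it}.
\]
By Azuma's inequality, the last sum exceeds $qw\delta/2$ with probability at most $\kappa$. So each pair contributes at most $(\delta+\kappa)w\le2\delta w$ per block in expectation in this way, for a total of at most $2n^2\delta T$.

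Adding everything, including the omitted rounds, the expected welfare is at most
\[
T\big(\ON+4n^2\delta+5n^2\delta+2n^2\delta+\delta\big)\le T(\ON+\eps).\qedhere
\]
\end{proof}

\end{document}
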